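\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\title{Sharp convergence rates for polyconvex image registration with a noisy reference image}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kirisits and Scherzer proved that, under a source condition, polyconvex regularization converges linearly in a generalized Bregman distance. For image registration their theorem presupposes an exactly known reference image. We show that this assumption cannot be removed. We consider isotropic energies $g(\nabla u)+h(\det\nabla u)$, where $h$ blows up at zero, with identity boundary values. Images are continuous with values in $[0,1]$, and exact solutions are Lipschitz with Jacobian bounded below. If both images carry noise of size $\delta$ in $L^q$, $q>1$, we determine the worst-case rate of Tikhonov regularization under the source condition up to constants. It is never linear. It equals $\delta^{qm/(qm+q-1)}$ for $h(t)\sim t^{-m}$ and $|\log\delta|^{-1/(q-1)}$ for $h(t)\sim|\log t|$, and no parameter choice improves it. The linear rate survives for $q=1$. For polynomially bounded $h$ and $0<\gamma\le1$, it survives for all $\gamma$-H\"older images in dimension $n$ if and only if $\gamma\ge n(1-1/q)$.
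\end{abstract}

\section{Introduction}
To register a reference image $I_2$ to a target image $I_1$ on a domain $\Omega\subset\mathbb{R}^n$, one has to solve the ill-posed equation
\begin{equation}\label{eq:reg}
	I_2\circ u=I_1
\end{equation}
for a deformation $u$. Given measurements $I_1^\delta,I_2^\delta$ of the two images, a common approach is to minimize the Tikhonov functional
\begin{equation}\label{eq:tik}
	\|I_2^\delta\circ u-I_1^\delta\|_{L^q(\Omega)}^q+\alpha\R(u).
\end{equation}
Hyperelastic models take for $\R$ a stored energy that is polyconvex in the sense of Ball \cite{Bal77}. Existence of minimizers for such models has been studied in \cite{BalHor24,BurModRut13,DroRum04}, and convergence for a related reconstruction problem in \cite{BurModSuh15}.

Convergence rates were obtained by Kirisits and Scherzer \cite{KirSch17}, who combined the variational inequalities of \cite{HofKalPoeSch07} with Grasmair's generalized Bregman distances \cite{Gra10}. Under a source condition, both the discrepancy and the so-called $W_{\!\mathrm{poly}}$-Bregman distance to the exact solution are $O(\delta)$. In \cite{KirSch18} they related this source condition to a range condition. As is pointed out in \cite[Sec.~3]{KirSch17}, the theory treats $I_2$ as part of the forward operator and thus requires $I_2^\delta=I_2$. In practice the two images often come from the same device and are equally noisy.

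Regularization with inexact operators has been analysed in general settings, see \cite{BleRam13,HohWer22,LuFle12}. The difficulty specific to \eqref{eq:reg} is that the operator error $(I_2^\delta-I_2)\circ u$ need not be of the order of $I_2^\delta-I_2$. A deformation magnifies the noise by compressing material into a small corrupted set. Our aim is to determine how much of the linear rate is lost in this way.

We work with identity boundary values and with energies
\begin{equation}\label{eq:R}
	\R(u)=\int_\Omega f(\nabla u)\,dx,\qquad f(A)=g(A)+h(\det A).
\end{equation}
Here $g$ is convex, isotropic, of growth $p>n$ and nondegenerate at the identity. The convex \emph{barrier} $h$ is finite on $(0,\infty)$ and blows up at zero. Images are continuous with values in $[0,1]$. The exact solution is assumed to be Lipschitz, to have a Jacobian bounded below and to satisfy the source condition of \cite{KirSch17}, all with fixed constants. For $q>1$ we prove that the worst-case Bregman error over this class is of the exact order $\Psi(\delta)$, where $\Psi=\Psi(\delta)$ solves
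$$ \Psi^{q-1}\,h\big((\delta/\Psi)^q\big)=1. $$
For $q=2$, the volume term $h(t)=(t-1)^4/t^2$ of \cite{BurModRut13} gives $\delta^{4/5}$, while $h(t)=t-1-\log t$ gives only $1/|\log\delta|$. The lower bound holds for all $\alpha>0$ simultaneously and with an exact target image. Moreover, any prescribed rate $o(\Psi(\delta))$ fails for some fixed pair of images. For polynomially bounded barriers we also find the H\"older exponent of the images at which the linear rate returns. For $n=q=2$ it is the Lipschitz exponent, and for $n=3$, $q=2$ Lipschitz continuity is not enough.

\paragraph{Outline.} Section~\ref{sec:prelim} fixes the assumptions, recalls the source condition and defines $\Psi$. Section~\ref{sec:upper} begins with an example in which an energy without barrier does not converge at all, and then establishes the upper bounds. In Section~\ref{sec:lower} we construct images that satisfy the source condition and derive the lower bounds from them.

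\section{Preliminaries}\label{sec:prelim}

\subsection{Polyconvex energies with a barrier}
Let $n\ge2$, $p>n$ and $1\le q<\infty$, and write $1/q^*=1-1/q$. The set $\Omega\subset\mathbb{R}^n$ is bounded, open and connected and has a Lipschitz boundary. We denote by $\|\cdot\|$ the norm of $L^q(\Omega)$, by $\|\cdot\|_2$ that of $L^2(\Omega)$ and by $|A|$ the Frobenius norm. Except in Example~\ref{ex:nobarrier}, $\R$ is given by \eqref{eq:R} and the following assumptions hold.
\begin{description}
	\item[(G)] The function $g\in C^1(\mathbb{R}^{n\times n})$ is convex, $c|A|^p\le g(A)\le C(1+|A|^p)$ for some $c,C>0$, and $g(OAO^\top)=g(A)$ for all orthogonal $O$. It is smooth near $\Id$, and its Hessian at $\Id$ is positive definite.
	\item[(H)] The function $h:\mathbb{R}\to[0,+\infty]$ is convex, infinite on $(-\infty,0]$, finite and $C^1$ on $(0,\infty)$, and smooth near $1$. It satisfies $h(t)\to\infty$ as $t\downarrow0$.
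\end{description}
Both $|A|^p$ and $\mathrm{tr}[(A^\top A)^{p/2}]$ satisfy (G). The set of admissible deformations is
$$ \A=\{u\in W^{1,p}(\Omega,\mathbb{R}^n): u(\Omega)\subset\bar\Omega,\ u=\id\text{ on }\partial\Omega,\ \R(u)<\infty\}. $$
Its elements have a positive Jacobian almost everywhere, so the next lemma applies to them.

\begin{lem}\label{lem:cov}
	Let $u\in W^{1,p}(\Omega,\mathbb{R}^n)$ satisfy $u=\id$ on $\partial\Omega$ and $\det\nabla u>0$ almost everywhere. Then $u(\bar\Omega)=\bar\Omega$, and for all $\zeta\in C^0(\bar\Omega)$
	$$ \int_\Omega(\zeta\circ u)\det\nabla u\,dx=\int_\Omega\zeta\,dx. $$
\end{lem}
\begin{proof}
	This is part of Theorem 1 in \cite{Bal81}.
\end{proof}

An \emph{image} is a continuous function $\bar\Omega\to[0,1]$. By \emph{data of noise level $\delta$} for $(I_1,I_2)$ we mean two images with $\|I_1^\delta-I_1\|\le\delta$ and $\|I_2^\delta-I_2\|\le\delta$. The exact and the noisy residual of a deformation $u$ are
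$$ r(u)=I_2\circ u-I_1,\qquad r^\delta(u)=I_2^\delta\circ u-I_1^\delta. $$
The symbol $u_\alpha^\delta$ stands for an arbitrary minimizer of \eqref{eq:tik} over $\A$. Minimizers exist for all $\alpha>0$ by the proof of \cite[Prop.~3.1]{KirSch17}, since the boundary condition is preserved under weak convergence.

\subsection{Bregman distances and the source condition}
Fix $\Lambda>\sqrt n$, $\beta_1\in(0,1)$ and $\beta_2>0$. Unless stated otherwise, the positive constants $c,C$ depend only on these numbers and on $n,p,q,\Omega,g,h$.

We call $v\in\A$ \emph{regular} if $|\nabla v|\le\Lambda$ and $\det\nabla v\ge1/\Lambda$ almost everywhere. For regular $v$ the functional
$$ w_v(u)=\int_\Omega g'(\nabla v)\cdot\nabla u+h'(\det\nabla v)\det\nabla u\,dx $$
is the $W_{\!\mathrm{poly}}$-subgradient provided by \cite[Lemma~4.1]{KirSch17}. Its Bregman distance is
$$ D(u;v)=\R(u)-\R(v)-w_v(u)+w_v(v). $$
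This is the integral of the sum of two nonnegative terms, namely the pointwise Bregman distances of $g$ and of $h$.

\begin{dfn}\label{dfn:source}
	The class $\mathcal S$ consists of all triples $(I_1,I_2,u^\dagger)$ of two images and a regular solution $u^\dagger$ of \eqref{eq:reg} such that, with $w=w_{u^\dagger}$,
	\begin{equation}\label{eq:source}
		w(u^\dagger)-w(u)\le\beta_1D(u;u^\dagger)+\beta_2\|r(u)\|\qquad\text{for all }u\in\A.
	\end{equation}
\end{dfn}
An equivalent form of \eqref{eq:source} is
\begin{equation}\label{eq:source2}
	(1-\beta_1)D(u;u^\dagger)\le\R(u)-\R(u^\dagger)+\beta_2\|r(u)\|.
\end{equation}
In particular, $u^\dagger$ is an $\R$-minimizing solution.

\begin{rmk}
	Theorem 4.1 of \cite{KirSch17} requires \eqref{eq:source} only where $\|r(u)\|^q+\bar\alpha\R(u)\le\bar\rho$, for some $\bar\alpha>0$ and $\bar\rho>\bar\alpha\R(u^\dagger)$. For regular $u^\dagger$ this is no more general. Indeed, put $\Delta=\R(u)-\R(u^\dagger)$. Since $|w(u)|\le C(1+\R(u))$, we have $D(u;u^\dagger)\le C(1+\Delta_+)$. Outside the sublevel set either $\Delta\ge c$, or $\Delta<c\le\|r(u)\|$, with constants now depending on that set. In the first case $D(u;u^\dagger)\le C\Delta$, and in the second $D(u;u^\dagger)-\Delta\le C\|r(u)\|$. Thus \eqref{eq:source2} holds on all of $\A$ after increasing $\beta_1<1$ and $\beta_2$.
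\end{rmk}

\begin{lem}\label{lem:nearid}
	Let $u,v\in\A$ and $e=u-v$. If $\|\nabla v-\Id\|_{L^\infty}$ is sufficiently small, then
	\begin{align}
		D(u;v)&\ge c\int_\Omega|\nabla e|^2+|\nabla e|^p\,dx,\label{eq:coercive}\\
		w_v(v)-w_v(u)&\le-\int_\Omega\big(f'(\nabla v)-f'(\Id)\big)\cdot\nabla e\,dx+C\|\nabla v-\Id\|_{L^\infty}D(u;v).\label{eq:linearize}
	\end{align}
	Moreover, $D(u;\id)=\R(u)-\R(\id)$.
\end{lem}
\begin{proof}
	For $A$ near $\Id$ consider $g(A+X)-g(A)-g'(A)\cdot X$. By (G) it is at least $c|X|^2$ for $X$ in a fixed small ball. By convexity it is at least $c|X|$ outside this ball, and by coercivity it is at least $c|X|^p$ for large $X$. This proves \eqref{eq:coercive}.

	Next write $\det\nabla u-\det\nabla v=\mathrm{cof}\,\nabla v\cdot\nabla e+Z$. Then $|Z|\le C(|\nabla e|^2+|\nabla e|^n)$, so that $\int|Z|\le CD(u;v)$. Lemma~\ref{lem:cov} and the Piola identity give $\int Z=0$. Therefore
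	$$ w_v(v)-w_v(u)=-\int_\Omega f'(\nabla v)\cdot\nabla e\,dx-\int_\Omega\big(h'(\det\nabla v)-h'(1)\big)Z\,dx. $$
	As $\int\nabla e=0$, we obtain \eqref{eq:linearize}. For $v=\id$ the right-hand side vanishes, which is the last assertion.
\end{proof}

\subsection{The rate function}
Fix $t_0\in(0,\frac12]$ such that $h$ is strictly decreasing and at least $1$ on $(0,t_0]$. For $q>1$ the map $t\mapsto t^{1/q}h(t)^{-1/(q-1)}$ is continuous and strictly increasing on this interval, and it tends to zero as $t\downarrow0$.

\begin{dfn}
	For $q>1$ and small $\delta>0$ let $t_\delta\in(0,t_0]$ and $\Psi(\delta)$ be determined by
	\begin{equation}\label{eq:Psi}
		\Psi(\delta)=\delta\,t_\delta^{-1/q}=h(t_\delta)^{-1/(q-1)}.
	\end{equation}
\end{dfn}
Since $t_\delta\to0$, we always have $\Psi(\delta)\to0$ and $\Psi(\delta)/\delta\to\infty$ as $\delta\to0$.

\begin{exmp}
	Let $\sim$ denote two-sided bounds up to constants. If $h(t)\sim t^{-m}$ near zero, then $\Psi(\delta)\sim\delta^{qm/(qm+q-1)}$. If $h(t)\sim|\log t|$ near zero, then $\Psi(\delta)\sim|\log\delta|^{-1/(q-1)}$.
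\end{exmp}

\section{Registration with a noisy reference image}\label{sec:upper}
With an exact reference image no barrier is needed for convergence \cite[Prop.~3.1]{KirSch17}. We first show that this changes once the reference image is noisy, even for smooth images.

\begin{exmp}\label{ex:nobarrier}
	Let $\Omega$ be the unit disc in $\mathbb{R}^2$ and let $\R$ have the integrand $\mathrm{tr}[(A^\top A)^{p/2}]+p\exp(1-\det A)$ of \cite[Ex.~3.1]{KirSch17}. We admit all $u\in W^{1,p}$ with $u(\Omega)\subset\bar\Omega$; the argument is the same with identity boundary values.

	The integrand is at least $2|d|^{p/2}+p\exp(1-d)$, where $d=\det A$, with equality exactly when the singular values coincide. Hence it is minimal exactly on $SO(2)$. Minimizers of $\R$ are therefore rigid motions of the disc and fix the origin. By the direct method,
	$$ \R_*=\inf\{\R(u):|u(0)|\ge\tfrac12\}>\R(\id). $$

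	Let $I_2$ be a smooth radial image that vanishes for $|x|\le\frac12$ and is strictly increasing in $|x|$ beyond. For $\varepsilon<\frac14$ choose a smooth map $z:\mathbb{R}^2\to\Omega$, supported in $\{|x|<\varepsilon\}$, with $|z(0)|=\frac34$. Set $I_1=I_2+I_2\circ z$. For $t\in[0,1]$ let $v_t$ be the radial map that equals $tx$ for $|x|\le\varepsilon$, equals $x$ for $|x|\ge2\varepsilon$, and has an affine profile in between. The gradients of these maps are uniformly bounded. So we can fix $\varepsilon$ such that $\R(v_t)\le\R(\id)+C\varepsilon^2<\R_*$ for all $t$.

	The Lipschitz map $v_0+z$ solves \eqref{eq:reg}, and every solution satisfies $|u(0)|=\frac34$. Now let $I_1^\delta=I_1$ and $I_2^\delta=I_1\circ v_t^{-1}$. The latter differs from $I_2$ only on $\{|x|<t\varepsilon\}$, so these are data of any given noise level $\delta>0$ if $t>0$ is small enough. As $r^\delta(v_t)=0$, we get $\R(u_\alpha^\delta)\le\R(v_t)<\R_*$ and thus $|u_\alpha^\delta(0)|<\frac12$. For all $\delta,\alpha>0$, the uniform distance from $u_\alpha^\delta$ to every exact solution exceeds $\frac14$.
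\end{exmp}

We return to assumptions (G) and (H). The task is to bound the exact residual by the noisy one. We do so by separating the set where the Jacobian is small, a device familiar from existence proofs such as that in \cite{DroRum04}. To obtain the sharp rate, the measure of this set is estimated by the Bregman distance and not merely by the energy.

\begin{lem}\label{lem:residual}
	Let $u^\dagger$ be a regular solution of \eqref{eq:reg} and let $\theta>0$. For all sufficiently small $\delta$, all data of noise level $\delta$ and all $u\in\A$ we have
	\begin{equation}\label{eq:residual}
		\|r(u)\|\le\theta D(u;u^\dagger)+C_\theta\big(\|r^\delta(u)\|+\Phi(\delta)\big)
	\end{equation}
	in each of the following cases.
	\begin{enumerate}
		\item $q>1$ and $\Phi=\Psi$.
		\item $q>1$, $I_2\in C^{0,\gamma}(\bar\Omega)$ with $n/q^*\le\gamma\le1$, and $\Phi(\delta)=\delta$. Here $C_\theta$ also depends on $\gamma$ and the H\"older seminorm of $I_2$.
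		\item $q=1$ and $\Phi(\delta)=\delta$.
	\end{enumerate}
\end{lem}
\begin{proof}
	Abbreviate $D=D(u;u^\dagger)$, $r=r(u)$ and $r^\delta=r^\delta(u)$. For $t\le t_0$ let $E=\{\det\nabla u<t\}$. On $E$ the integrand of $D$ is at least $h(t)-C$, because $\det\nabla u^\dagger$ stays in a compact subset of $(0,\infty)$. Hence, for all $t$ below a fixed threshold,
	\begin{equation}\label{eq:measure}
		|E|\le2D/h(t).
	\end{equation}
	Furthermore, $r=r^\delta+(I_1^\delta-I_1)-(I_2^\delta-I_2)\circ u$. Lemma~\ref{lem:cov} with $\zeta=|I_2^\delta-I_2|^q$ yields
	\begin{equation}\label{eq:visible}
		\|r\|_{L^q(\Omega\setminus E)}\le\|r^\delta\|+2\delta t^{-1/q}.
	\end{equation}
	Since $|r|\le1$, it follows that
	$$ \|r\|\le\|r^\delta\|+2\delta t^{-1/q}+(2D/h(t))^{1/q}. $$
	In Case 1 take $t=t_\delta$. By \eqref{eq:Psi} the last two terms become $2\Psi+(2D)^{1/q}\Psi^{1/q^*}$, and Young's inequality gives \eqref{eq:residual}. In Case 3 fix a small $t$ with $2/h(t)\le\theta$.

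	In Case 2 we may assume $|E|>0$. Extend $u$ and $u^\dagger$ by the identity, and extend $I_2$ to a $\gamma$-H\"older function $\mathbb{R}^n\to[0,1]$. Then $r=I_2\circ u-I_2\circ u^\dagger$ vanishes outside $\Omega$. For $x\in E$ let $B$ be the ball centred at $x$ with $|B|=2|E|\le4D$. The integrand of $D$ is at least $c|\nabla u|^p-C$, so $\int_B|\nabla u|^p\le CD$. Morrey's inequality gives
	$$ \mathrm{diam}\,u(B)\le C|B|^{1/n-1/p}D^{1/p}\le CD^{1/n}. $$
	The Lipschitz map $u^\dagger$ obeys the same bound. Because $\gamma q/n\ge q-1$, we obtain for all $y\in B$
	$$ |r(x)|^q\le C|r(y)|^q+C\min(1,D^{\gamma q/n})\le C|r(y)|^q+CD^{q-1}. $$
	Average over $y\in B\setminus E$, a set of measure at least $|E|$, and integrate over $x\in E$. With \eqref{eq:measure} this gives
	$$ \|r\|^q_{L^q(E)}\le C\|r\|^q_{L^q(\Omega\setminus E)}+CD^q/h(t), $$
	where $C$ is independent of $t$. Fix a small $t$ with $C/h(t)\le\theta^q$ and use \eqref{eq:visible}.
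\end{proof}

The rates now follow by the standard argument of \cite{HofKalPoeSch07}.

\begin{thm}\label{thm:upper}
	Let $(I_1,I_2,u^\dagger)\in\mathcal S$, and let data of sufficiently small noise level $\delta$ be given.
	\begin{enumerate}
		\item If $q>1$ and $\alpha\sim\delta^{q-1}$, then
		$$ D(u_\alpha^\delta;u^\dagger)\le C\Psi(\delta),\qquad\|r^\delta(u_\alpha^\delta)\|\le C\delta^{1/q^*}\Psi(\delta)^{1/q}\le C\Psi(\delta). $$
		\item If, in addition, $I_2\in C^{0,\gamma}(\bar\Omega)$ with $n/q^*\le\gamma\le1$, then
		\begin{equation}\label{eq:linear}
			D(u_\alpha^\delta;u^\dagger)+\|r^\delta(u_\alpha^\delta)\|\le C\delta.
		\end{equation}
		\item If $q=1$ and $\alpha>0$ is a sufficiently small constant, then \eqref{eq:linear} holds.
	\end{enumerate}
	The constants depend on the parameter choice and, in Item 2, on $\gamma$ and the H\"older seminorm of $I_2$. Otherwise they are uniform over $\mathcal S$.
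\end{thm}
\begin{proof}
	Write $u=u_\alpha^\delta$. Lemma~\ref{lem:cov} gives $\|r^\delta(u^\dagger)\|\le(1+\Lambda^{1/q})\delta$, so by minimality
	$$ \|r^\delta(u)\|^q+\alpha\big(\R(u)-\R(u^\dagger)\big)\le C\delta^q. $$
	Insert \eqref{eq:source2} and then \eqref{eq:residual} with $\theta=(1-\beta_1)/(2\beta_2)$. The result is
	$$ \|r^\delta(u)\|^q+\tfrac12\alpha(1-\beta_1)D(u;u^\dagger)\le C\delta^q+C\alpha\|r^\delta(u)\|+C\alpha\Phi(\delta). $$
	In all cases $C\alpha\|r^\delta(u)\|\le\frac12\|r^\delta(u)\|^q+C'\delta^q$, by Young's inequality if $q>1$ and by smallness of $\alpha$ if $q=1$. Since $\delta\le\Phi(\delta)$, we conclude that $\|r^\delta(u)\|^q\le C\delta^{q-1}\Phi(\delta)$ and $D(u;u^\dagger)\le C\Phi(\delta)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $q>1$. Both of our images will contain a long chain of thin concentric ridges, and the exact solution moves each ridge to the position of the next smaller one. Leaving the ridges in place costs less energy and matches all of them except for the two ends of the chain. The inner end is negligibly small. The outer end is just large enough to enforce the source condition. However, it can be squeezed into a much thinner ridge, which is then supplied by the noise.

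Below, $c_0\in(0,1)$ is a sufficiently small constant. Neither $c_0$ nor $c,C$ depend on the parameters of the construction.

\subsection{A radial building block}
Write $s=|x|$ and $\nu=x/|x|$. A radial map $u_\varphi(x)=\varphi(s)\nu$ has the gradient $\varphi'\,\nu\otimes\nu+(\varphi/s)(\Id-\nu\otimes\nu)$. By isotropy, $f'(A)$ commutes with every orthogonal matrix that commutes with $A$. For $(y,z)$ near $(1,1)$ we therefore have
$$ f'\big(y\,\nu\otimes\nu+z(\Id-\nu\otimes\nu)\big)=P(y,z)\,\nu\otimes\nu+Q(y,z)(\Id-\nu\otimes\nu). $$
The functions $P,Q$ are smooth and independent of $\nu$, and $P(y,y)=Q(y,y)$. By (G) and the convexity of $h$ we have $\partial_1P(1,1)>0$. As in radial elasticity \cite{Bal82}, it follows that $\mathrm{div}\,f'(\nabla u_\varphi)=\mu(s)\nu$ with
\begin{equation}\label{eq:mu}
	\mu=\partial_1P(\varphi',\varphi/s)\,\varphi''+N(\varphi',\varphi/s)/s.
\end{equation}
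Here $N=(y-z)\partial_2P+(n-1)(P-Q)$ is smooth and satisfies $|N(y,z)|\le C|y-z|$.

\begin{lem}\label{lem:profile}
	Let $0<\eta\le c_0$ and $0<\varepsilon\le c_0\eta^2$. There is a $\varphi\in C^{1,1}([0,\infty))$ with the following properties.
	\begin{enumerate}
		\item $|\varphi'-1|\le C\eta\le\frac14$, $\varphi(2)=2$, and $\varphi(s)=s$ for $s\ge4$.
		\item $\varphi(s)=\lambda s$ on $[0,1-\varepsilon]$, where $\lambda\le\varphi(1)\le1-c\eta$.
		\item Almost everywhere, $0\le\mu\le C\eta/\varepsilon$ on $[1-\varepsilon,1]$, $|\mu|\le C\eta$ on $[3,4]$, and $\mu=0$ elsewhere.
	\end{enumerate}
\end{lem}
\begin{proof}
	On $[1,3]$ solve the differential equation $\mu=0$ with $\varphi(2)=2$ and $\varphi'(2)=1+\eta$. For $\eta=0$ the solution is the identity. For small $\eta$ it therefore exists on $[1,3]$ and is within $C\eta$ of the identity in $C^1$. The function $\zeta=\varphi'-\varphi/s$ satisfies $|\zeta'|=|\varphi''-\zeta/s|\le C|\zeta|$ and $\zeta(2)=\eta$. Hence $c\eta\le\zeta\le C\eta$ on $[1,3]$. Since $(\varphi/s)'=\zeta/s$, we get $\varphi(1)\le1-c\eta$.

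	Extend $\varphi$ to $[1-\varepsilon,1]$ as a $C^1$ function with constant second derivative $\zeta(1)/(\varepsilon-\varepsilon^2/2)$. As $(s\varphi'-\varphi)'=s\varphi''$, the function $s\varphi'-\varphi$ is nonnegative on this interval and vanishes at $1-\varepsilon$. So the continuation by $\lambda s$ with $\lambda=\varphi(1-\varepsilon)/(1-\varepsilon)$ is $C^1$, and $\lambda\le\varphi(1)$. On $[1-\varepsilon,1]$ the first term in \eqref{eq:mu} lies between $c\eta/\varepsilon$ and $C\eta/\varepsilon$, while the second is $O(\eta)$. This gives the bounds on $\mu$ there.

	Finally, on $[3,4]$ connect $\varphi$ to the identity by cubic Hermite interpolation. On this interval $|\varphi-s|+|\varphi'-1|+|\varphi''|\le C\eta$.
\end{proof}

Let $b_0$ be the tent function with support $J_0=[1-3\varepsilon,1+\varepsilon]$ and peak $b_0(1-\varepsilon)=1$. Define recursively $b_{k+1}=b_k\circ\varphi^{-1}$, which has support $J_{k+1}=\varphi(J_k)$. From $\varphi(1+\varepsilon)\le1-c\eta+2\varepsilon$ we get
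$$ J_1\subset[\tfrac12,1-20\varepsilon],\qquad|J_1|\le8\varepsilon,\qquad J_k=\lambda^{k-1}J_1\quad(k\ge1). $$
Since $\varphi$ is increasing, every $J_{k+1}$ lies strictly to the left of $J_k$. Let $\chi$ be the continuous function that equals $1$ on $[0,2]$, is affine on $[2,5]$ and vanishes on $[5,\infty)$.

For the result on H\"older images we will need the additional assumption
\begin{equation}\label{eq:poly}
	h(t)\le C(t^m+t^{-m})\qquad\text{for all }t>0\text{ and some }m\ge p.
\end{equation}

\begin{dfn}
	A \emph{block} consists of a ball $B=B(x_0,6\rho)\subset\Omega$ with $\rho\le1$, an amplitude $a\in(0,\frac12]$, numbers $\eta,\varepsilon$ as in Lemma~\ref{lem:profile}, a number $t\in(0,t_0]$ and an integer $M\ge1$. We require it to be of one of two types.
	\begin{description}
		\item[Type A:] $\varepsilon h(t)\le c_0\eta^2$ and $\lambda^{M-1}\le t$.
		\item[Type B:] Assumption \eqref{eq:poly} holds, $\varepsilon t^{-m}\le c_0\eta^2$ and $M=1$.
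	\end{description}
	From now on $s=|x-x_0|/\rho$ and $\nu=(x-x_0)/|x-x_0|$. On $B$ we set
	$$ u^\dagger=x_0+\rho\varphi(s)\nu,\qquad I_2=a\Big(\chi+\sum_{k=1}^Mb_k\Big)(s),\qquad I_1=a\Big(\chi\circ\varphi+\sum_{k=0}^{M-1}b_k\Big)(s). $$
	For $\theta\in(0,1]$ the block is called \emph{$\theta$-small} if, with $\ell=1+|\log\rho|$,
	\begin{equation}\label{eq:small}
		\eta\ell+a^{-1}\rho^{n/q^*}\big(\eta+\eta^2\ell\varepsilon^{-1/q}\big)\le c_0\theta^2.
	\end{equation}
	A \emph{configuration} is either one block or a sequence of blocks in disjoint balls whose amplitudes tend to zero. Outside the balls we put $u^\dagger=\id$ and $I_1=I_2=0$.
\end{dfn}
For every configuration, $I_1$ and $I_2$ are images and $u^\dagger\in\A$ is a Lipschitz solution of \eqref{eq:reg}.

\subsection{The source condition and the noise}
The next lemma estimates the contribution of one block to \eqref{eq:linearize}.

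\begin{lem}\label{lem:force}
	Consider a $\theta$-small block of a configuration. For $u\in\A$ and $e=u-u^\dagger$ put
	$$ L(e)=-\int_B\big(f'(\nabla u^\dagger)-f'(\Id)\big)\cdot\nabla e\,dx. $$
	Then $L(e)\le C\eta\rho^{n/2}\|\nabla e\|_2$ and
	\begin{equation}\label{eq:force}
		L(e)\le\theta\big(\|\nabla e\|_2^2+\|r(u)\|_{L^q(B\cap u^{-1}(B))}\big).
	\end{equation}
\end{lem}
\begin{proof}
	The first bound follows from the Cauchy--Schwarz inequality. For the second, note that $f'(\nabla u^\dagger)-f'(\Id)$ is Lipschitz on $B$ and vanishes near $\partial B$. Integration by parts gives
	$$ L(e)=\frac1\rho\int_{\Sigma_1\cup\Sigma_2}\mu(s)\,e\cdot\nu\,dx,\qquad\Sigma_1=\{1-\varepsilon\le s\le1\},\quad\Sigma_2=\{3\le s\le4\}. $$
	Let $\tilde r=\min(1,|r(u)|/a)$ on $B\cap u^{-1}(B)$ and $\tilde r=0$ elsewhere. We claim that
	\begin{align}
		e\cdot\nu&\le\tilde r\,(4\varepsilon\rho+2|e|)+2|e|^2/\rho&&\text{on }\Sigma_1,\label{eq:pt1}\\
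		|e\cdot\nu|&\le3\rho\tilde r+C|e|^2/\rho&&\text{on }\Sigma_2.\label{eq:pt2}
	\end{align}
	Both are obvious where $|e|>\rho/2$. So let $|e(x)|\le\rho/2$, and put $\sigma=|u(x)-x_0|/\rho$. Then
	$$ u(x)\in B,\qquad|\sigma-\varphi(s)|\le\tfrac12,\qquad\sigma\ge\varphi(s)+e\cdot\nu/\rho. $$

	On $\Sigma_1$ we may assume $e\cdot\nu>0$. Then $\varphi(s)\in J_1$ and $\varphi(s)<\sigma<2$. At both points $\chi$ equals $1$ and $b_2,\dots,b_M$ vanish. The tent $b_0$ is at least $\frac12$ at $s$, and to the right of $s$ it decreases with slope $1/(2\varepsilon)$ until it reaches zero. As $\varphi'\le2$, we find
	$$ |r(u)(x)|/a=b_0(s)-b_0(\varphi^{-1}(\sigma))\ge\min\Big(\frac{e\cdot\nu}{4\varepsilon\rho},\frac12\Big), $$
	which implies \eqref{eq:pt1}. On $\Sigma_2$ both $\varphi(s)$ and $\sigma$ lie in $[2,5]$, so $\tilde r=|\sigma-\varphi(s)|/3$. Taylor expansion of the Euclidean norm gives $|\sigma-\varphi(s)-e\cdot\nu/\rho|\le C|e|^2/\rho^2$, and \eqref{eq:pt2} follows.

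	Next extend $e$ by zero. For $\rho/2\le\tau\le4\rho$ and almost every direction $\nu$,
	$$ |e(x_0+\tau\nu)|^2\le\int_\tau^{\mathrm{diam}\,\Omega}\xi^{1-n}\,d\xi\,\int_0^\infty|\nabla e(x_0+\xi\nu)|^2\xi^{n-1}\,d\xi. $$
	The first factor is at most $C\rho^{2-n}\ell$. Integration in polar coordinates yields
	\begin{equation}\label{eq:trace}
		\int_{\Sigma_1}|e|^2\,dx\le C\varepsilon\rho^2\ell\|\nabla e\|_2^2,\qquad\int_{\Sigma_2}|e|^2\,dx\le C\rho^2\ell\|\nabla e\|_2^2.
	\end{equation}
	Since $\mu\ge0$ on $\Sigma_1$, the one-sided bound \eqref{eq:pt1} suffices there. From Lemma~\ref{lem:profile} and \eqref{eq:pt1}--\eqref{eq:trace} we get
	$$ L(e)\le C\eta\int_B\tilde r\,dx+\frac{C\eta}{\varepsilon\rho}\int_{\Sigma_1}\tilde r|e|\,dx+C\eta\ell\|\nabla e\|_2^2. $$
	By \eqref{eq:trace} and $\tilde r^2\le\tilde r$, the middle term is at most
	$$ C\eta\Big(\frac\ell\varepsilon\int_{\Sigma_1}\tilde r\,dx\Big)^{1/2}\|\nabla e\|_2\le\frac\theta2\|\nabla e\|_2^2+\frac{C\eta^2\ell}{\theta\varepsilon}\int_{\Sigma_1}\tilde r\,dx. $$
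	H\"older's inequality with $|B|\le C\rho^n$ and $|\Sigma_1|\le C\varepsilon\rho^n$ now gives
	$$ L(e)\le\Big(\frac\theta2+C\eta\ell\Big)\|\nabla e\|_2^2+\frac{C\rho^{n/q^*}}{\theta a}\big(\eta+\eta^2\ell\varepsilon^{-1/q}\big)\|r(u)\|_{L^q(B\cap u^{-1}(B))}. $$
	In view of \eqref{eq:small}, this proves \eqref{eq:force}.
\end{proof}

\begin{lem}\label{lem:noise}
	For every block of a configuration there are data of noise level
	\begin{equation}\label{eq:level}
		C_1\,a\,(t\varepsilon\rho^n)^{1/q},
	\end{equation}
	which agree with $I_1,I_2$ outside $B$, and a deformation $\tilde u\in\A$ such that
	$$ r^\delta(\tilde u)=0\qquad\text{and}\qquad\R(\tilde u)\le\R(u^\dagger)-c\eta^2\rho^n. $$
	The constant $C_1$ does not depend on the block. For type A we have $I_1^\delta=I_1$.
\end{lem}
\begin{proof}
	Let $\psi_0$ be the identity on $[0,2]$ and equal to $\varphi$ beyond. Since $\varphi(2)=2$, the map $v$ that equals $u^\dagger$ on $B(x_0,2\rho)$ and $\id$ elsewhere lies in $\A$. By Lemma~\ref{lem:nearid}, replacing $\varphi$ by $\psi_0$ in the block lowers the energy of $u^\dagger$ by
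	\begin{equation}\label{eq:gain}
		\R(v)-\R(\id)=D(v;\id)\ge c(1-\lambda)^2\rho^n\ge c\eta^2\rho^n.
	\end{equation}
	We modify $\psi_0$ to a profile $\psi$, and let $\tilde u=x_0+\rho\psi(s)\nu$ on $B$ and $\tilde u=u^\dagger$ elsewhere.

	For type A, give $\psi$ the slope $2-t$ on $[1-7\varepsilon,1-3\varepsilon]$ and the slope $t$ on $J_0$. Outside these two intervals let $\psi=\psi_0$. On the modified shell $s\le\psi(s)\le2s$, so $|\nabla\tilde u|\le C$ and $t\le\det\nabla\tilde u\le2^n$. By convexity of $h$ the modification costs at most $C\varepsilon\rho^nh(t)\le Cc_0\eta^2\rho^n$. For small $c_0$ this is less than half of the gain \eqref{eq:gain}. On $B$ set
	$$ I_1^\delta=I_1,\qquad I_2^\delta=I_2+a(b_0\circ\psi^{-1}-b_M)(s). $$
	We have $\chi\circ\psi=\chi\circ\varphi$ and $b_k\circ\psi=b_k$ for $k\ge1$. Hence $I_2^\delta\circ\tilde u=I_1$. The noise is supported where $s\in\psi(J_0)\cup J_M$, and these intervals have total length at most $12t\varepsilon$. This gives \eqref{eq:level}.

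	For type B, make the same modification and a second one. Write $J_1=[y,y+d]$. Let $\psi$ map $[y,y+td]$ affinely onto $J_1$, and $[y+td,y+2d]$ affinely onto $[y+d,y+2d]$. The two modifications do not overlap, because $y+2d\le1-12\varepsilon$. On the modified shells $|\nabla\tilde u|\le C/t$ and $t\le\det\nabla\tilde u\le C/t$. By (G) and \eqref{eq:poly} the cost is at most $C\varepsilon\rho^nt^{-m}\le Cc_0\eta^2\rho^n$. On $B$ set
	$$ I_1^\delta=I_1+a(b_1\circ\psi)(s),\qquad I_2^\delta=I_2+a(b_0\circ\psi^{-1})(s). $$
	Again $I_2^\delta\circ\tilde u=I_1^\delta$, and the noise is supported on $s$-intervals of length at most $8t\varepsilon$.

	In both cases the ridges within each image have disjoint supports. Thus the data take values in $[0,2a]\subset[0,1]$ on $B$.
\end{proof}

\begin{prop}\label{prop:config}
	There is a $\theta_0\in(0,1]$ with the following property. Suppose that the $j$-th block of a configuration is $\theta_j$-small and that $\sum_j\theta_j\le\theta_0$. Then $(I_1,I_2,u^\dagger)\in\mathcal S$ and
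	\begin{equation}\label{eq:DH1}
		D(u;u^\dagger)\ge c\|\nabla u-\nabla u^\dagger\|_2^2\qquad\text{for all }u\in\A.
	\end{equation}
	For the data that Lemma~\ref{lem:noise} assigns to the $j$-th block, and for all $\alpha>0$,
	\begin{equation}\label{eq:lowerblock}
		\|\nabla u_\alpha^\delta-\nabla u^\dagger\|_2^2+\|r^\delta(u_\alpha^\delta)\|\ge c\eta_j^2\rho_j^n.
	\end{equation}
	If there is only one block, the second term on the left can be omitted.
\end{prop}
\begin{proof}
	By \eqref{eq:small} we have $\|\nabla u^\dagger-\Id\|_{L^\infty}\le C\theta_0$. For small $\theta_0$ the map $u^\dagger$ is therefore regular, and Lemma~\ref{lem:nearid} gives \eqref{eq:DH1}. Let $L_i$ be the functional that Lemma~\ref{lem:force} associates with the $i$-th block. From \eqref{eq:linearize} and \eqref{eq:force} we obtain, with $e=u-u^\dagger$,
	$$ w(u^\dagger)-w(u)\le\sum_iL_i(e)+C\theta_0D(u;u^\dagger)\le C\theta_0D(u;u^\dagger)+\theta_0\|r(u)\|. $$
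	For small $\theta_0$ this implies \eqref{eq:source}.

	Now let $u=u_\alpha^\delta$. Since $r^\delta(\tilde u)=0$, minimality gives $\R(u)\le\R(\tilde u)$, whatever the value of $\alpha$. For $i\ne j$ the data are exact on $B_i$, so $r(u)=r^\delta(u)$ on $B_i\cap u^{-1}(B_i)$. We use \eqref{eq:force} for these blocks and the first bound of Lemma~\ref{lem:force} for the $j$-th. If $C\theta_0\le1$, we get
	\begin{align*}
		c\eta_j^2\rho_j^n\le\R(u^\dagger)-\R(u)&=w(u^\dagger)-w(u)-D(u;u^\dagger)\\
		&\le C\eta_j\rho_j^{n/2}\|\nabla e\|_2+\sum_{i\ne j}\theta_i\|r^\delta(u)\|.
	\end{align*}
	Young's inequality yields \eqref{eq:lowerblock}. For a single block the sum is empty.
\end{proof}

\subsection{Optimality of the rates}
It remains to choose the parameters. The first theorem matches Item 1 of Theorem~\ref{thm:upper} at every small noise level.

\begin{thm}\label{thm:uniform}
	Let $q>1$. For every sufficiently small $\delta>0$ there are a triple $(I_1,I_2,u^\dagger)\in\mathcal S$ and data of noise level $\delta$ with $I_1^\delta=I_1$ such that, for all $\alpha>0$ and all minimizers,
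	$$ D(u_\alpha^\delta;u^\dagger)\ge c\Psi(\delta)\qquad\text{and}\qquad\|\nabla u_\alpha^\delta-\nabla u^\dagger\|_2^2\ge c\Psi(\delta). $$
\end{thm}
\begin{proof}
	Let a ball $B(x_0,6\rho)\subset\Omega$ with $\rho\le1$, an amplitude $a$ and $\theta\in(0,1]$ be given. With a constant $K>0$ to be fixed, put
	$$ t=t_\delta,\qquad\varepsilon=K\Psi(\delta)^q,\qquad\eta^2=K\Psi(\delta)/c_0. $$
	By \eqref{eq:Psi},
	$$ \varepsilon h(t)=c_0\eta^2,\qquad(t\varepsilon)^{1/q}=K^{1/q}\delta,\qquad\eta^2\varepsilon^{-1/q}=K^{1/q^*}/c_0. $$
	Since $q>1$, we can fix $K=K(\rho,a,\theta)$ so small that \eqref{eq:level} is at most $\delta$ and the term containing $\varepsilon^{-1/q}$ in \eqref{eq:small} is at most $c_0\theta^2/2$. The other terms in \eqref{eq:small} tend to zero with $\delta$, because $\eta$ does. Choose $M$ such that $\lambda^{M-1}\le t$. For all small $\delta$ we have thus found a $\theta$-small block of type A whose data have noise level $\delta$, and for which
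	\begin{equation}\label{eq:size}
		\eta^2\rho^n\ge K(\rho,a,\theta)\,\rho^n\,\Psi(\delta).
	\end{equation}
	Apply Proposition~\ref{prop:config} to a single such block, with a fixed ball, $a=\frac12$ and $\theta=\theta_0$.
\end{proof}

The images in Theorem~\ref{thm:uniform} depend on $\delta$, whereas the $O(\delta)$ statement in \cite{KirSch17} concerns a fixed problem. By superposing blocks we see that $\Psi$ cannot be improved in that sense either.

\begin{thm}\label{thm:fixed}
	Let $q>1$, and let $\Phi>0$ satisfy $\Phi(\delta)=o(\Psi(\delta))$ as $\delta\to0$. There are one triple $(I_1,I_2,u^\dagger)\in\mathcal S$, a sequence $\delta_j\to0$ and data of noise level $\delta_j$ with $I_1^{\delta_j}=I_1$ such that, for all $\alpha>0$ and all minimizers,
	$$ D(u_\alpha^{\delta_j};u^\dagger)+\|r^{\delta_j}(u_\alpha^{\delta_j})\|\ge j\,\Phi(\delta_j). $$
	If $\alpha_j\sim\delta_j^{q-1}$, then also $D(u_{\alpha_j}^{\delta_j};u^\dagger)/\Phi(\delta_j)\to\infty$.
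\end{thm}
\begin{proof}
	The function $\delta^{1/q^*}\Psi(\delta)^{1/q}$ is $o(\Psi(\delta))$, so we may assume that $\Phi$ dominates it. Choose disjoint balls $B_j\subset\Omega$ of radii $6\rho_j\le6$, and set $a_j=2^{-j}$ and $\theta_j=2^{-j}\theta_0$ for $j\ge1$. In $B_j$ place the block from the preceding proof for a noise level $\delta_j\le1/j$. The factor $K(\rho_j,a_j,\theta_j)\rho_j^n$ in \eqref{eq:size} does not depend on $\delta_j$. Hence $\eta_j^2\rho_j^n/\Phi(\delta_j)$ is as large as we please if $\delta_j$ is small enough. The first assertion now follows from \eqref{eq:DH1} and \eqref{eq:lowerblock}. If $\alpha_j\sim\delta_j^{q-1}$, the discrepancy is $O(\Phi(\delta_j))$ by Theorem~\ref{thm:upper}, which gives the second.
\end{proof}

In particular, the choice $\Phi(\delta)=\delta$ is allowed for every barrier satisfying (H). Finally we show that the H\"older exponent in Item 2 of Theorem~\ref{thm:upper} is optimal.

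\begin{thm}\label{thm:holder}
	Let $q>1$, assume \eqref{eq:poly}, and let $\gamma\in(0,1]$ satisfy $\gamma<n/q^*$. There are an exponent $\kappa<1$, one triple $(I_1,I_2,u^\dagger)\in\mathcal S$ with $I_1,I_2\in C^{0,\gamma}(\bar\Omega)$, and data of noise levels $\delta_j\to0$ such that, for all $\alpha>0$ and all minimizers,
	$$ D(u_\alpha^{\delta_j};u^\dagger)+\|r^{\delta_j}(u_\alpha^{\delta_j})\|\ge c\,\delta_j^\kappa. $$
\end{thm}
\begin{proof}
	Put $\omega_0=(n/q^*-\gamma)/(\gamma+1/q)>0$. Fix $\tau>0$ with $(m+2)\tau<\omega_0$ and $q\tau<\omega_0$, and define $\omega>\omega_0$ by
	$$ (\gamma+1/q)\,\omega=n/q^*-\gamma+2\tau-\tau/(2q). $$
	For small $\rho$ choose
	$$ \eta=t=\rho^\tau,\qquad\varepsilon=\rho^\omega,\qquad a=(\varepsilon\rho)^\gamma,\qquad M=1. $$
	Then $\varepsilon t^{-m}\eta^{-2}=\rho^{\omega-(m+2)\tau}\to0$ as $\rho\to0$, so this is a block of type B. Moreover,
	$$ a^{-1}\rho^{n/q^*}\eta^2\varepsilon^{-1/q}=\rho^{\tau/(2q)},\qquad a^{-1}\rho^{n/q^*}\eta=\rho^{\tau/(2q)+\omega/q-\tau}. $$
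	Thus the left-hand side of \eqref{eq:small} tends to zero with $\rho$. We can therefore form a configuration of such blocks, with $\rho_j\to0$, in which the $j$-th block is $2^{-j}\theta_0$-small.

	On each block the images are bounded by $2a$ and have Lipschitz constant at most $Ca/(\varepsilon\rho)$. Their $\gamma$-H\"older seminorms are thus at most $Ca(\varepsilon\rho)^{-\gamma}=C$. As the blocks have disjoint supports, $I_1,I_2\in C^{0,\gamma}(\bar\Omega)$.

	For the $j$-th block the noise level \eqref{eq:level} equals $\delta_j=C_1\rho_j^{\,n+2\tau+\tau/(2q)}$, while $\eta_j^2\rho_j^n=\rho_j^{\,n+2\tau}$. Proposition~\ref{prop:config} gives the claim with
	$$ \kappa=\frac{n+2\tau}{n+2\tau+\tau/(2q)}<1. $$
\end{proof}

\begin{rmk}
	The lower bounds concern minimization of \eqref{eq:tik} over $\A$, and not every conceivable method. If $\Lambda$ is known and the constraint $\det\nabla u\ge1/\Lambda$ is imposed, then \eqref{eq:visible} holds with $t=1/\Lambda$ and $|E|=0$. The proof of Theorem~\ref{thm:upper} then gives the linear rate. For $q>1$, no finite barrier, however steep, can replace this constraint on all of $\mathcal S$.
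\end{rmk}

\section{Conclusion}
We have addressed two questions about the energies \eqref{eq:R} with identity boundary values and regular exact solutions. (i) Does the source condition of \cite{KirSch17} still imply a linear rate when the reference image is noisy? (ii) If not, which additional assumptions restore that rate?

For $q>1$ the answer to the first question is negative. Theorems~\ref{thm:upper} and~\ref{thm:uniform} identify the worst-case rate as $\Psi(\delta)$, and Theorem~\ref{thm:fixed} shows that no faster rate holds for all fixed pairs of images. The rate is governed by the behaviour of the energy under extreme compression, although the exact solutions in our examples are arbitrarily close to the identity. Without a barrier even convergence can fail (Example~\ref{ex:nobarrier}).

As to the second question, an $L^1$ data term suffices, and so does H\"older continuity of the reference image with exponent at least $n/q^*$. For polynomially bounded barriers this exponent cannot be lowered (Theorem~\ref{thm:holder}). We have not determined the exact rate for H\"older images below the threshold, nor whether smoothness beyond Lipschitz continuity restores the linear rate when $n/q^*>1$.

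\end{document}
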